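\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\cip}{\perp\!\!\!\perp}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\heading}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\medskip\noindent}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\Large\bf Instrumental variables inference with an unspecified\\[4pt]
dose--response for the competing risk:\\[4pt]
a threshold in instrument strength}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Without unmeasured confounding, the effect of an exposure on one cause-specific hazard can be studied with no model for the other causes. The instrumental variables estimator of Martinussen and Vansteelandt lacks this property: it needs the effect on every cause to be linear in the exposure. We study the cost of removing that requirement. We keep their structural model for the cause of interest, leave the distribution of a bounded exposure unrestricted, and assume of the additive dose--response for the competing cause only a known bound on its variation. We construct a confidence interval that is valid in finite samples throughout this model. We then find the best attainable length when the exposure is in fact a monotone function of the instrument plus an independent residual that carries the confounding. If both are normal and the instrument accounts for a fraction $\rho^2$ of the variance of their sum, the optimal length under the least favourable confounding is
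\[
n^{-\min\{1/2,\;\rho^2/(1-\rho^2)\}+o(1)},
\]
and our interval attains it. Its length is of order $n^{-1/2}$ when $\rho^2>1/3$. When $\rho^2<1/3$ no uniformly valid interval has that order, even if there is just one binary confounder, related to the normal residual by a logistic model. With such a confounder and an instrument taking finitely many values, the effect is not identified.

\medskip\noindent
{\it Keywords:} Additive hazards; Competing risk; Honest confidence interval; Instrumental variable; Unobserved confounding.
\end{abstract}

\section{Introduction}

An association between an exposure and a failure time may be due to common causes that were never recorded. An instrumental variable (IV) offers a way round this. It moves the exposure, acts on the outcome only through the exposure, and shares no unmeasured causes with the outcome (Hern\'an and Robins, 2006).

For failure times, IV methods have been developed mainly on the additive hazard scale. Tchetgen Tchetgen et al. (2015) and Li et al. (2015) gave two-stage estimators, which rely on a model for the exposure. Martinussen et al. (2017) dispensed with the exposure model, and Martinussen and Vansteelandt (2020), henceforth MV, carried that approach over to cause-specific hazards. Other proposals for competing risks aim at different quantities: cumulative incidences among compliers (Richardson et al., 2017), subdistribution hazards (Zheng et al., 2017; Ying et al., 2019; Li et al., 2026) or quantiles (Beyhum et al., 2023).

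A main attraction of cause-specific hazards is that the causes can be analysed one at a time (Prentice et al., 1978). The estimator of MV gives this up. To learn the effect of alcohol intake on stroke, say, one must also assume that its effect on death from all other causes is linear. The reason is that competing events remove subjects according to their exposure. Instrument and confounders then become dependent among the survivors, and the weights that repair this involve the dose--response for every cause. A wrong model for the competing cause can thereby create an effect on the cause of interest where there is none. It is natural to ask whether this is a feature of one estimator or of the problem. Can an instrument reveal the effect on one cause when neither the exposure nor the competing dose--response is modelled?

We show that the answer depends on the strength of the instrument, through the rate of convergence and not merely through a constant. We give a confidence interval that needs only a bound on the variation of the competing dose--response, and study its length when the exposure is a monotone function of instrument plus residual. If these two are normal, the interval shrinks at the root-$n$ rate, for any bounded confounding through the residual, once the instrument explains more than one third of the variance of their sum. Below one third the worst-case exponent falls to $\rho^2/(1-\rho^2)$, and no uniformly valid interval does better. Instruments in epidemiology are rarely as strong as this. In these designs, some assumption beyond those of our model is then indispensable for root-$n$ inference.

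The closest general results are in econometrics. Our weights solve an equation of the kind used by D'Haultf{\oe}uille (2010) and Breunig et al. (2018) for endogenous selection, and they then enter a second IV equation, as in the nested regressions of Meza and Singh (2021). Santos (2011) and Severini and Tripathi (2012) tie root-$n$ estimation of functionals in such problems to the solvability of an adjoint equation. That equation involves the unknown confounding here, and our work lies in deciding when it can be solved and what happens when it cannot. The positive result uses a commutation identity known as the cross-relation in blind deconvolution (Xu et al., 1995). Rates governed by the relative tails of two distributions are familiar from inverse weighting (Khan and Tamer, 2010). To our knowledge, neither the threshold nor the exponent has been found before for IV analysis of competing risks.

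Section 2 sets out the model and the interval, and Section 3 states the main results. Section 4 gives two numerical illustrations and Section 5 discusses the scope of the findings. The theorems are proved in the Appendix.

\section{Model specification and estimation}

Let $X\in[0,1]$ be the exposure and $G$ a real-valued instrument. Subjects are followed on $[0,\tau]$. Let $T$ be the time of the first event and $\delta$ its type, with $T=\infty$ and $\delta=0$ if nothing happens by time $\tau$. Type 1 is the cause of interest. Type 2 collects everything else that ends follow-up, including drop-out. Write $R(t)=I(T\ge t)$ and $N(t)=I(T\le t,\delta=1)$. We observe $n$ independent copies of $(G,X,T,\delta)$.

Let $(T^0,\delta^0)$ be the outcome that would be seen under zero exposure. Denote the cause-specific hazards of $(T,\delta)$ and $(T^0,\delta^0)$ by $\lambda^j$ and $\lambda_0^j$. Following MV, we take the IV assumption to be
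\begin{equation}\label{iv}
(T^0,\delta^0)\cip G .
\end{equation}
Our structural model is
\begin{equation}\label{model}
\lambda^1(t|X,G)-\lambda^1_0(t|X,G)=\beta(t)X,\qquad
\lambda^2(t|X,G)-\lambda^2_0(t|X,G)=\gamma(t,X),
\end{equation}
and the target is $B(\tau)=\int_0^\tau\beta(t)\,dt$. The model of MV, without covariates, is the case in which $\gamma(t,x)$ is linear in $x$. We assume instead that, for a known constant $A$ and all $t$,
\begin{equation}\label{bounds}
|\beta(t)|\le A,\qquad \gamma(t,0)=0,\qquad \gamma(t,\cdot)\text{ has total variation at most }A .
\end{equation}
This allows thresholds, plateaus and U-shapes, which may change over time. Let $\Theta$ be the set of measurable pairs $\theta=(\beta,\gamma)$ obeying \eqref{bounds}. By a {\it structure} we mean a joint law of $(G,X,T,\delta,T^0,\delta^0)$, and we let $\cM$ be the set of structures that satisfy \eqref{iv}--\eqref{bounds}. The law of $(X,G)$ is unrestricted in $\cM$.

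For $\theta\in\Theta$ put $h_\theta(t,x)=\exp\int_0^t\{\beta(u)x+\gamma(u,x)\}\,du$ and
\[
Y_0(t;\theta)=h_\theta(t,X)R(t),\qquad
Y_1(t;\theta)=\int_0^t h_\theta(u,X)\{dN(u)-R(u)X\beta(u)\,du\}.
\]
Both processes are bounded in absolute value by $K=(1+A\tau)e^{2A\tau}$. The following is Proposition 1 of MV, adapted to \eqref{model}.

\begin{prop}\label{moment}
For a structure in $\cM$ with parameter $\theta$, the conditional means $E\{Y_j(t;\theta)|G\}$, $j=0,1$, do not depend on $G$.
\end{prop}

\noindent{\it Proof.}
By \eqref{model}, $h_\theta(t,X)P(T>t|X,G)=P(T^0>t|X,G)$. Also, $dN(t)-R(t)X\beta(t)dt$ has conditional mean $P(T>t|X,G)\lambda_0^1(t|X,G)dt$. Hence
\[
E\{Y_0(t;\theta)|X,G\}=P(T^0>t|X,G),\qquad
E\{Y_1(t;\theta)|X,G\}=P(T^0\le t,\delta^0=1|X,G).
\]
Average over $X$ given $G$ and use \eqref{iv}. $\Box$
\bigskip

These restrictions need not determine $\gamma$, so we do not try to estimate it. In the manner of Anderson and Rubin (1949), we retain every $\theta$ that the data do not contradict. Let $F_n$ be the empirical distribution function of $G$. Let $\nu$ put mass $1/2$ at $\tau$ and spread mass $1/2$ uniformly over $[0,\tau]$. With $0/0=0$, define
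\begin{align*}
M_j(t,g;\theta)&=n^{-1}\sum_{i=1}^n\{I(G_i\le g)-F_n(g)\}Y_{ji}(t;\theta),\\
J_n(\theta)&=n\sum_{j=0}^1\iint\frac{M_j(t,g;\theta)^2}{F_n(g)\{1-F_n(g)\}}\,\frac{dg}{\pi(1+g^2)}\,\nu(dt).
\end{align*}
The standardisation, borrowed from Anderson and Darling (1952), makes $J_n$ sensitive to extreme values of the instrument. Our interval $\hat I_n$ is the closed convex hull of
\[
\Big\{\int_0^\tau\beta(t)\,dt:\ \theta=(\beta,\gamma)\in\Theta,\ J_n(\theta)\le 2K^2/\alpha\Big\}.
\]

\begin{prop}\label{cover}
For every $n$ and every structure in $\cM$, $\hat I_n$ contains $B(\tau)$ with probability at least $1-\alpha$.
\end{prop}

\noindent{\it Proof.}
Take the true $\theta$ and condition on $G_1,\ldots,G_n$. The variables $Y_{ji}(t;\theta)$, $i=1,\ldots,n$, are then independent, and they have a common mean by Proposition \ref{moment}. Their coefficients in $M_j$ sum to zero. Thus $M_j$ has mean zero and variance at most $K^2F_n(g)\{1-F_n(g)\}/n$. It follows that $EJ_n(\theta)\le2K^2$, and Markov's inequality applies. $\Box$

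\section{Large sample properties}

Fix $\alpha<1/2$. A sequence of intervals $I_n$ is {\it honest} if $\liminf_n\inf_{\cM}P\{B(\tau)\in I_n\}\ge1-\alpha$. We ask how small the length $|I_n|$ of an honest interval can be when the data come from a conventional IV design, in the following sense.

\begin{itemize}
\item[(S)] $X=\mu(G+V)$, where $\mu$ is an absolutely continuous, strictly increasing map of $\mathbb{R}$ onto $(0,1)$, the residual $V$ has a positive density $p_V$, and $(V,T^0,\delta^0)\cip G$. The hazards $\lambda_0^j(t|V)$ are at most $A$.
\end{itemize}
The confounding, which is the dependence of $\lambda^j_0(t|V)$ on $V$, is otherwise arbitrary. Condition (S) describes where precision is evaluated. The analyst does not assume it, and coverage is still required over all of $\cM$. For the first two theorems we also specify the tails.

\begin{itemize}
\item[(T)] $G$ has a positive, continuously differentiable density $p_G$, and $|p_G'|/p_G$ grows at most polynomially. The density $p_V$ is even, has two continuous integrable derivatives, and has a non-negative Fourier transform. For some $c_0,d,\omega>0$,
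\[
-\log p_G(z)\sim c_0|z|^d,\qquad -\log p_V(z)\sim\omega c_0|z|^d\qquad(|z|\to\infty).
\]
\end{itemize}
Let $\rho^2=\mathrm{Var}(G)/\mathrm{Var}(G+V)$. If $G$ and $V$ are centred normal, (T) holds with $\omega=\rho^2/(1-\rho^2)$, and $\rho$ is the correlation between the normal scores of instrument and exposure. If both are centred logistic, (T) holds with $\omega=\rho/(1-\rho^2)^{1/2}$.

\begin{thm}\label{upper}
Fix $\mu$, $p_G$ and $p_V$, and assume (T). Uniformly over the structures in $\cM$ that satisfy (S),
\[
|\hat I_n|=
\begin{cases}
O_P(n^{-1/2}) & \text{if }\omega>1/2,\\
O_P(n^{-\omega+\epsilon})\ \text{ for every }\epsilon>0 & \text{if }\omega\le1/2 .
\end{cases}
\]
\end{thm}

\begin{thm}\label{lower}
Fix $\mu$, $p_G$ and $p_V$, and assume (T). There is a structure $P_*\in\cM$, satisfying (S) and not depending on $n$, such that for every honest sequence $I_n$ and every $\epsilon>0$,
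\[
\liminf_{n\to\infty}P_*\big(|I_n|\ge n^{-\min(1/2,\,\omega)-\epsilon}\big)\ge1-2\alpha .
\]
\end{thm}

The optimal exponent is therefore $\min(1/2,\omega)$, and $\hat I_n$ attains it without knowledge of $\mu$, $p_G$ or $p_V$. The change of regime occurs at $\rho^2=1/3$ in the normal design and at $\rho^2=1/5$ in the logistic design.

The idea behind Theorem \ref{upper} is a symmetry. The exposure is unchanged if the values of $G$ and $V$ are exchanged, and hence so is any selection on the exposure. If the sample is reweighted so that the instrument is distributed like the residual, one can form a contrast in which the unknown selection cancels exactly. The weights are roughly of size $p_V/p_G$. In the normal design they have finite variance when $\mathrm{Var}(V)<2\,\mathrm{Var}(G)$, that is, when $\rho^2>1/3$. Otherwise they must be truncated. What remains is the fraction of subjects whose residual lies beyond the range of $G_1,\ldots,G_n$, and this is $n^{-\omega+o(1)}$.

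The structure $P_*$ is built to be difficult. The next theorem shows that the threshold also appears under a very ordinary kind of confounding, including cases in which the model of MV is true.

\begin{thm}\label{natural}
Let $X=\mu(G+V)$ with $\mu$ as in (S) and $V\sim N(0,\sigma^2)$. Let $U$ be a binary confounder with $(U,V)\cip G$ and $\mathrm{logit}\,P(U=1|V)=\ell_0+\ell_1V$, $\ell_1\ne0$. Given $(U,V,G)$, let $(T^0,\delta^0)$ have constant hazards $\psi_j(U)\in(0,A]$, where $\psi_1(0)\ne\psi_1(1)$, and let $(T,\delta)$ have hazards
\[
\psi_1(U)+\beta(t)X,\qquad \psi_2(U)+\gamma(t,X).
\]
Suppose that these are bounded away from zero and that \eqref{bounds} holds with a constant smaller than $A$.
\begin{itemize}
\item[(a)] If $E\exp(G^2/v_0)<\infty$ for some $v_0\in(0,\sigma^2)$, then for every honest sequence $I_n$ and every finite $M$,
\[
\liminf_{n\to\infty}P\big(|I_n|\ge Mn^{-1/2}\big)\ge1-2\alpha .
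\]
\item[(b)] If $G$ takes finitely many values, then $B(\tau)$ is not identified in $\cM$: all values in an open interval around the true one are compatible with the law of the observed data.
\end{itemize}
\end{thm}

The condition in (a) holds for every bounded instrument, and for a normal instrument it is equivalent to $\rho^2<1/3$. These structures satisfy (S), so Theorem \ref{upper} gives the root-$n$ rate when $\rho^2>1/3$. With a normal instrument, the threshold is thus one third for each of them.

The alternatives used to prove Theorems \ref{lower} and \ref{natural} leave the law of $(X,G)$ unchanged. Knowing that law, or checking a first-stage regression, therefore does not help. In Theorem \ref{natural}(a), if $\mu$ is a smooth diffeomorphism, the alternatives change $\gamma$ and each of its derivatives in $x$ by $O(n^{-1/2})$. Bounds on finitely many derivatives, met strictly by the true $\gamma$, would not restore the root-$n$ rate either.

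\section{Numerical results}

We give two closed-form calculations. The first shows the bias that an unspecified $\gamma$ guards against, and the second shows the price of that protection.

\subsection{A spurious effect}

Let $G$ and $U$ be independent fair coins and let $X=(G+U)/2$. Apart from additive constants, let the hazard be $U\log2$ for cause 1 and $I(X=1)\log4.5$ for cause 2. The exposure then has no effect on cause 1, and it acts on cause 2 only at its highest level.

Consider the population version of the estimating equations of MV at $t=1$. Summed over the causes, they say that the weights $y^{2X}$ balance the survivors in the two instrument groups, where $2\log y$ is the fitted total cumulative effect. This gives $1+y/2=y+y^2/9$, so $y=3/2$. The weighted proportion with $U=1$ is then $3/7$ when $G=0$ and $1/7$ when $G=1$. The weighted mean exposures are $3/14$ and $8/14$. The fitted hazard difference for cause 1 is therefore
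\[
\frac{(1/7-3/7)\log2}{8/14-3/14}=-0.8\log2 .
\]
An exposure with no effect on this cause appears protective, by an amount comparable to the whole effect of the confounder.

\subsection{Size of the exponent}

Table 1 evaluates Theorems \ref{upper} and \ref{lower} in the normal design. The values $\rho^2=0.09$ and $\rho^2=0.25$ correspond to the instrument strengths in the simulations of MV, where their estimator performs well under the linear model.

\begin{table}[h!]
\caption{Optimal worst-case exponent in the normal design, and the factor by which $n$ must grow to halve the length of the interval. Factors of order $n^{o(1)}$ are ignored.}
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
$\rho^2$ & 0.05 & 0.09 & 0.25 & $>1/3$\\
\hline
Exponent & 0.053 & 0.099 & 0.333 & 0.5\\
Growth factor & $5.2\times10^5$ & $1.1\times10^3$ & 8 & 4\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}

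Under unmeasured confounding, an instrument does not in general let the causes of failure be analysed one at a time at the usual rate. In the normal design this is possible above $\rho^2=1/3$, and below that value it fails even for a simple binary confounder. The assumption that MV place on the competing cause therefore matters for their root-$n$ rate, and it deserves the same scrutiny as the model for the cause of interest. The issue does not arise for a binary exposure, as in their screening application, because every dose--response is then linear.

Our lower bounds concern procedures that are valid throughout $\cM$. They do not apply to an analyst who is willing to assume the joint independence in (S), as control function methods do (Imbens and Newey, 2009; Tchetgen Tchetgen et al., 2015). They also concern rates. When competing events are rare, the bias from a wrong $\gamma$ may be small at realistic sample sizes.

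Some questions remain open. We have not determined the factor $n^{o(1)}$, the exact order at $\omega=1/2$, or the exact exponent at the structures of Theorem \ref{natural}, which may be better than the worst case. We have not included covariates. Finally, $\hat I_n$ was designed to establish what is attainable. Its critical value is conservative, and we have not developed an algorithm for computing it.

\section*{Appendix: Large sample properties}

Throughout, $C$ denotes a constant that depends only on $A$, $\tau$, $\alpha$, $\mu$ and the laws of $G$ and $V$, and in the lower bounds also on the fixed structure. A dot denotes a derivative in $t$, and $\mathcal{F}p(\xi)=\int e^{-i\xi z}p(z)\,dz$. Probabilities are outer probabilities where measurability is in doubt. For $p$ integrable and $\phi$ bounded, put $(p\star\phi)(g)=\int p(v)\phi(g+v)\,dv$. This equals the convolution $p*\phi$ when $p$ is even, and
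\begin{equation}\label{swap}
\int p_1(g)\,(p_2\star\phi)(g)\,dg=\int(p_1*p_2)(z)\,\phi(z)\,dz .
\end{equation}
Under (S) we have $\lambda_0^j(t|X,G)=\lambda_0^j(t|V)$. Define
\[
s_t(v)=p_V(v)P(T^0>t|V=v),\qquad f_t(v)=s_t(v)\lambda_0^1(t|v).
\]
Then $e^{-2A\tau}p_V\le s_t\le p_V$, $\ 0\le f_t\le Ap_V$ and $|\dot s_t|\le2Ap_V$.

\heading{Proof of Theorem \ref{upper}}
Let $\theta$ be the true parameter and let $\tilde\theta\in\Theta$ be a candidate, with corresponding $\tilde\beta$, $\tilde B$, $\tilde h$ and $\tilde Y_j$. Put $\phi_t(z)=\tilde h\{t,\mu(z)\}/h_\theta\{t,\mu(z)\}$. This function lies between $e^{-4A\tau}$ and $e^{4A\tau}$ and is Lipschitz in $t$, uniformly in $z$ and $\tilde\theta$. The calculation in Proposition \ref{moment} gives
\begin{equation}\label{means}
\begin{aligned}
E\{\tilde Y_0(t)|G=\cdot\,\}&=s_t\star\phi_t,\\
\frac{d}{dt}E\{\tilde Y_1(t)|G=\cdot\,\}&=f_t\star\phi_t+\{\beta(t)-\tilde\beta(t)\}\,s_t\star(\mu\phi_t).
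\end{aligned}
\end{equation}

{\it Step 1: a contrast in which the selection cancels.}
Let $k_0$ be a smooth probability density supported in $[-1,1]$. Put $k=k_0(\cdot-L_0)-k_0(\cdot+L_0)$ and
\[
D(t)=\int(k*s_t*s_t)(z)\,\mu(z)\phi_t(z)\,dz .
\]
If $V'$ is an independent copy of $V$, then
\[
D(t)\ge e^{-8A\tau}E\mu(L_0-1+V+V')-e^{4A\tau}E\mu(1-L_0+V+V').
\]
The right side tends to $e^{-8A\tau}$ as $L_0\to\infty$. We fix $L_0$ so that $D(t)\ge e^{-8A\tau}/2$ for all $t$ and $\tilde\theta$. The function $D$ is also Lipschitz, with constant $C$.

For $L\in[1,\infty]$ let $\chi:\mathbb{R}\to[0,1]$ be smooth, equal to one for $|g|\le L$ and to zero for $|g|\ge L+1$, with $|\chi'|\le2$. Let $\eta=P(|V|>L-L_0-1)$. For a function $p$ with $|p|\le Cp_V$, define the weight
\[
Qp=\chi\,(k*p)/p_G .
\]
For any $y$ with $|y|\le C$ we have $E\{Qp(G)y(G)\}=\int(k*p)y+O(\eta)$. In particular $E\{Qp(G)\}=O(\eta)$, because $\int k=0$. By \eqref{swap} and \eqref{means},
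\begin{align*}
E\{Qs_t(G)\,d\tilde Y_1(t)\}/dt&=\int(k*s_t*f_t)\phi_t+\{\beta(t)-\tilde\beta(t)\}D(t)+O(\eta),\\
E\{Qf_t(G)\,\tilde Y_0(t)\}&=\int(k*f_t*s_t)\phi_t+O(\eta).
\end{align*}
The two integrals on the right are equal. Subtracting, dividing by $D(t)$ and integrating, we obtain
\[
B(\tau)-\tilde B(\tau)=E\int_0^\tau\frac{Qs_t(G)}{D(t)}\,d\tilde Y_1(t)-\int_0^\tau\frac{E\{Qf_t(G)\tilde Y_0(t)\}}{D(t)}\,dt+O(\eta).
\]
Integrate the first term by parts, and write $Z_j(t,p)=|E\{Qp(G)\tilde Y_j(t)\}|$. Since $1/D$ and its derivative are bounded,
\begin{equation}\label{basic}
|B(\tau)-\tilde B(\tau)|\le C\Big[\eta+Z_1(\tau,s_\tau)+\int_0^\tau\{Z_1(t,s_t)+Z_1(t,\dot s_t)+Z_0(t,f_t)\}\,dt\Big].
\end{equation}

{\it Step 2: sampling error.}
The weights $q=Qp$ that occur in \eqref{basic} do not depend on $\tilde\theta$. Each satisfies $|q|+|q'|\le\bar q$, where
\[
\bar q(g)=C\,I(|g|\le L+1)\Big\{1+\frac{|p_G'(g)|}{p_G(g)}\Big\}\frac{\max_{|y|\le L_0+1}p_V(g+y)}{p_G(g)} .
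\]
With $F$ the distribution function of $G$, put
\[
\Gamma^2=\int\bar q(g)^2\big[p_G(g)+(1+g^2)F(g)\{1-F(g)\}\big]\,dg .
\]
Let $\Pn$ denote the sample mean. For fixed $t$ and $j$,
\begin{equation}\label{split}
E(q\tilde Y_j)=\Pn\{(q-\Pn q)\tilde Y_j\}+\Pn q\;\Pn\tilde Y_j-(\Pn-E)(q\tilde Y_j).
\end{equation}

The first term equals $-\int q'(g)M_j(t,g;\tilde\theta)\,dg$. By the Cauchy--Schwarz inequality, the $\nu$-integral of its absolute value is at most
\[
\{J_n(\tilde\theta)/n\}^{1/2}\Big[\pi\int\bar q^2\,(1+g^2)F_n(1-F_n)\,dg\Big]^{1/2}.
\]
The quantity in square brackets has mean at most $\pi\Gamma^2$. The second term of \eqref{split} is at most $K|\Pn q|$ in absolute value, and $E|\Pn q|\le C\eta+\Gamma n^{-1/2}$.

For the third term, note that $\tilde Y_0(t)=R(t)\tilde h(t,X)$ and
\[
\tilde Y_1(t)=N(t)+\int_0^tR(u)\{N(t)\,\partial_u\tilde h(u,X)-X\tilde\beta(u)\tilde h(u,X)\}\,du .
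\]
By \eqref{bounds}, the functions of $X$ appearing here have supremum and total variation at most $C$. Any such function is a signed mixture, of total mass at most $C$, of indicators of sets $H$ that are half-lines or the whole line. For a square integrable variable $W$, symmetrisation followed by Doob's inequality, with the observations ordered by $X$, gives
\[
E\sup_H|(\Pn-E)\{W I(X\in H)\}|\le C(EW^2/n)^{1/2}.
\]
Apply this with $W=qR(u)$, $qN(t)$ and $qR(u)N(t)$, and integrate over $u$. It follows that $E\sup_{\tilde\theta}|(\Pn-E)(q\tilde Y_j)|\le C\Gamma n^{-1/2}$ for each $t$.

Inserting these three bounds in \eqref{basic}, and using $J_n(\tilde\theta)\le2K^2/\alpha$ for the retained candidates, we find that
\[
|\hat I_n|=O_P(\eta+\Gamma n^{-1/2}),
\]
uniformly over the structures considered.

{\it Step 3: choice of $L$.}
By (T), the integrand of $\Gamma^2$ is locally bounded and is at most $\exp[\{1-2\omega+o(1)\}c_0|g|^d]$ as $|g|\to\infty$. If $\omega>1/2$, take $L=\infty$, so that $\eta=0$ and $\Gamma<\infty$. If $\omega\le1/2$, take $c_0L^d=\log n$. Then $\eta=n^{-\omega+o(1)}$ and $\Gamma^2\le n^{1-2\omega+o(1)}$. $\Box$

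\heading{Construction of alternatives}
Let $\mathcal{W}^r$ be the space of functions on $\mathbb{R}$ whose weak derivatives of orders $0,\ldots,r$ are integrable. Its norm $\|\cdot\|_{(r)}$ is the sum of their $L^1$ norms. Elements of $\mathcal{W}^1$ are continuous, vanish at $\pm\infty$ and are bounded by their norm. Call a structure satisfying (S) {\it interior} if the hazards $\lambda^j$ and $\lambda_0^j$ are bounded away from zero and \eqref{bounds} holds with a constant smaller than $A$.

\begin{lemma}\label{perturb}
For each interior structure $P$ there is an $\epsilon_0>0$ with the following property. Let $b(t)$ be measurable, and let $t\mapsto\phi_t\in\mathcal{W}^1$ be continuous and piecewise continuously differentiable, with $\phi_0=0$, $|b(t)|\le\epsilon_0$ and $\|\dot\phi_t\|_{(1)}\le\epsilon_0$. Put
\[
r_0(t,\cdot)=s_t\star\phi_t,\qquad r_1(t,\cdot)=f_t\star\phi_t-b(t)\,s_t\star\{\mu(1+\phi_t)\}.
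\]
Then there is a structure $\tilde P\in\cM$ with $\tilde\beta=\beta+b$ and the same law of $(X,G)$, such that the Kullback--Leibler divergence between the observed data laws satisfies
\[
\mathrm{KL}(P,\tilde P)\le C\,E\int_0^\tau\{r_0(t,G)^2+\dot r_0(t,G)^2+r_1(t,G)^2\}\,dt .
\]
\end{lemma}

\noindent{\it Proof.}
Let $\bar s(t)=\int s_t$ and $\bar f(t)=\int f_t$. Define $\Delta_1(t,g)$ and $\Delta_2(t,g)$ by
\[
\Delta_1=\frac{r_0\bar f/\bar s-r_1}{\bar s+r_0},\qquad
\Delta_1+\Delta_2=\partial_t\log(1+r_0/\bar s).
\]
Give $\tilde P$ the observed hazards $\lambda^j+\Delta_j$ and the parameters
\[
\tilde\beta=\beta+b,\qquad
\tilde\gamma(t,x)=\gamma(t,x)-b(t)x+\partial_t\log[1+\phi_t\{\mu^{-1}(x)\}],
\]
where the last term is zero at $x=0$ and $x=1$. Define its exposure-free hazards by \eqref{model}. All hazards change by at most $C\epsilon_0$, and so does the total variation of $\gamma(t,\cdot)$. For small $\epsilon_0$ the hazards therefore stay bounded away from zero and \eqref{bounds} holds.

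It remains to check \eqref{iv}. Under $\tilde P$, given $G=g$ and $V=v$, the survival function of $T^0$ and its hazard for cause 1 are
\[
P(T^0>t|V=v)\,\frac{1+\phi_t(g+v)}{1+r_0(t,g)/\bar s(t)}
\qquad\text{and}\qquad
\lambda_0^1(t|v)+\Delta_1(t,g)-b(t)\mu(g+v).
\]
Averaging over $v$, the survival function given $G=g$ is $(\bar s+r_0)/(1+r_0/\bar s)=\bar s$. The subdensity of cause 1 given $G=g$ is
\[
\{\bar f+r_1+\Delta_1(\bar s+r_0)\}/(1+r_0/\bar s)=\bar f .
\]
Neither depends on $g$, so \eqref{iv} holds. Finally,
\[
\mathrm{KL}(P,\tilde P)=E\int_0^\tau R(t)\sum_{j=1}^2\{\Delta_j-\lambda^j\log(1+\Delta_j/\lambda^j)\}\,dt
\le C\,E\int_0^\tau(\Delta_1^2+\Delta_2^2)\,dt,
\]
and $|\Delta_j|\le C(|r_0|+|\dot r_0|+|r_1|)$. $\Box$
\bigskip

We combine the lemma with the usual two-point argument for confidence intervals (Low, 1997). An interval containing both $B(\tau)$ and $\tilde B(\tau)$ has length at least $|\int_0^\tau b|$. By Pinsker's inequality, every honest sequence therefore satisfies
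\begin{equation}\label{twopoint}
P\Big(|I_n|\ge\Big|\int_0^\tau b(t)\,dt\Big|\Big)\ge1-2\alpha-\{n\,\mathrm{KL}(P,\tilde P)/2\}^{1/2}-o(1),
\end{equation}
where $b$ and $\phi$ may depend on $n$.

\heading{Proof of Theorem \ref{lower}}
Let $\lambda_*=A/2$ and choose $a>0$ with $(2/\tau)\log(1+a)\le\lambda_*/2$. For integers $m\ge2$ define the even functions
\[
s(v)=p_V(v)(1+ae^{-|v|}),\qquad u(v)=(1-|v|)_+^2,\qquad u_m(v)=u(v-m)+u(v+m).
\]
Let $\zeta_m$ be smooth, equal to one on $[1-m,m-1]$ and zero outside $[-m,m]$, with derivatives of orders $0,\ldots,3$ bounded uniformly in $m$.

\begin{lemma}\label{solve}
For all large $m$ there is a linear map $\Lambda_m:\mathcal{W}^3\to\mathcal{W}^1$, with norm bounded uniformly in $m$, such that for every $y\in\mathcal{W}^3$,
\[
s*\Lambda_my=0\quad\text{and}\quad u_m*\Lambda_my=y\qquad\text{on }[1-m,m-1].
\]
\end{lemma}

\noindent{\it Proof.}
We use Wiener's lemma (Wiener, 1932): if a measure is the sum of a non-zero point mass at the origin and an integrable function, and its Fourier transform has no real zero, then it has a convolution inverse of the same form.

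Both $s-s''$ and $u-u''$ have this form, because $s$ and $u$ have a kink at zero. Their transforms are $(1+\xi^2)\mathcal{F}s$ and $(1+\xi^2)\mathcal{F}u$. Here $\mathcal{F}u(\xi)=4(\xi-\sin\xi)/\xi^3>0$. Also $\mathcal{F}s>0$, since it equals $\mathcal{F}p_V\ge0$ plus $a$ times the convolution of $\mathcal{F}p_V$ with the Cauchy density. The map $y\mapsto y-y''$ is an isomorphism from $\mathcal{W}^3$ onto $\mathcal{W}^1$. Hence convolution with $s$ is an isomorphism from $\mathcal{W}^1$ onto $\mathcal{W}^3$. Moreover $u=\kappa*s$, where $\kappa=(u-u'')*(s-s'')^{-1}$ is an invertible finite signed measure.

Fix a smooth function $\chi_+$ that is zero on $(-\infty,-1]$ and one on $[1,\infty)$. Given $y\in\mathcal{W}^3$, put $y_+=\chi_+\,(\kappa^{-1}*y)$ and $y_-=(1-\chi_+)(\kappa^{-1}*y)$. Define $\Lambda y\in\mathcal{W}^1$ by
\[
s*\Lambda y=y_+(\cdot-m)+y_-(\cdot+m).
\]
The right side vanishes on $[1-m,m-1]$, and $\|\Lambda y\|_{(1)}\le C\|y\|_{(3)}$. Since $u=\kappa*s$,
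\[
u_m*\Lambda y=y+\kappa*y_*,\qquad y_*=y_+(\cdot-2m)+y_-(\cdot+2m).
\]
The function $y_*$ vanishes on $[1-2m,2m-1]$. Thus only the part of $\kappa$ at distance at least $m-1$ from the origin contributes to $\mathcal{E}y=\zeta_m\,(\kappa*y_*)$, and
\[
\|\mathcal{E}y\|_{(3)}\le C\,|\kappa|(\{|z|\ge m-1\})\,\|y\|_{(3)}\le\|y\|_{(3)}/2
\]
for large $m$. On $[1-m,m-1]$ we have $u_m*\Lambda y=y+\mathcal{E}y$. The map $\Lambda_m=\Lambda(\mathrm{Id}+\mathcal{E})^{-1}$ therefore has the required properties. $\Box$
\bigskip

We now define $P_*$. It has $\beta=\gamma=0$. For $t<\tau/2$ its hazards are
\[
\lambda_0^1(t|v)=\lambda_*,\qquad\lambda_0^2(t|v)=\lambda_*-(2/\tau)\log(1+ae^{-|v|}).
\]
Divide $[\tau/2,\tau)$ into the intervals $\mathcal{T}_m=[\tau-\tau/m,\ \tau-\tau/(m+1))$, $m\ge2$. Put $a_m=(\lambda_*/2)\min_{|v-m|\le1}p_V(v)$, and for $t\in\mathcal{T}_m$ let
\[
\lambda_0^1(t|v)=\lambda_*+a_mu_m(v)/s(v),\qquad\lambda_0^2(t|v)=\lambda_*-a_mu_m(v)/s(v).
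\]
All hazards lie in $[\lambda_*/2,3\lambda_*/2]$, so $P_*$ is interior. For $t\in\mathcal{T}_m$,
\begin{equation}\label{window}
s_t=e^{-2\lambda_*t}s,\qquad f_t=e^{-2\lambda_*t}(\lambda_*s+a_mu_m).
\end{equation}

Fix a large $m$ and put $\mathcal{K}\phi=\Lambda_m[\zeta_m\,\{s*(\mu\phi)\}]$. Since $0<\mu<1$ and $\int|\mu'|=1$, the map $\mathcal{K}$ has norm at most $C$ on $\mathcal{W}^1$. Applied to the constant function it gives $\|\mathcal{K}1\|_{(1)}\le Cm$, because $s*\mu$ is bounded and its first three derivatives are integrable. Let $w(t)$ be $\epsilon_1/m$ times the distance from $t$ to the complement of $\mathcal{T}_m$, and set
\[
b(t)=a_mw(t),\qquad\phi_t=w(t)\{\mathrm{Id}-w(t)\mathcal{K}\}^{-1}\mathcal{K}1 .
\]
For a sufficiently small $\epsilon_1>0$, not depending on $m$, the inverse exists, $|b|\le\epsilon_0$, and $\dot\phi_t=\dot w(t)\{\mathrm{Id}-w(t)\mathcal{K}\}^{-2}\mathcal{K}1$ has norm at most $\epsilon_0$. So Lemma \ref{perturb} applies.

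By construction $\phi_t=w(t)\mathcal{K}(1+\phi_t)$. Lemma \ref{solve} then gives
\[
s*\phi_t=0,\qquad u_m*\phi_t=w(t)\,s*\{\mu(1+\phi_t)\}\qquad\text{on }[1-m,m-1].
\]
Together with \eqref{window}, and the fact that $b$ and $\phi_t$ vanish outside $\mathcal{T}_m$, this shows that $r_0(t,g)=r_1(t,g)=0$ for all $t$ whenever $|g|\le m-1$. Consequently
\[
\mathrm{KL}(P_*,\tilde P)\le C\,P(|G|>m-1),\qquad\int_0^\tau b(t)\,dt\ge C^{-1}m^{-5}a_m .
\]
Given $\epsilon>0$, choose $m=m_n$ with $c_0m^d\sim\{1+\epsilon/(2\omega)\}\log n$. By (T), $nP(|G|>m-1)\to0$ and $m^{-5}a_m=n^{-\omega-\epsilon/2+o(1)}$. Now \eqref{twopoint} yields the lower bound $n^{-\omega-\epsilon}$.

For the lower bound $n^{-1/2-\epsilon}$, take $\phi_t=0$ and $b(t)=n^{-1/2-\epsilon}/\tau$ in Lemma \ref{perturb}. Then $n\,\mathrm{KL}\to0$, and \eqref{twopoint} applies again. $\Box$

\heading{Proof of Theorem \ref{natural}}
The factor $1/h_\theta(t,X)$ in the survival function does not involve $U$. The law of $U$ given $(V,G)$ is therefore the same among those with $T>t$ as among those with $T^0>t$. It follows that the structure lies in $\cM$, satisfies (S) and is interior. For $i=0,1$ put $p_i(v)=p_V(v)P(U=i|V=v)$ and $S_i(t)=\exp[-\{\psi_1(i)+\psi_2(i)\}t]$. Then
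\begin{equation}\label{mixture}
s_t=S_0(t)p_0+S_1(t)p_1,\qquad f_t=\psi_1(0)S_0(t)p_0+\psi_1(1)S_1(t)p_1 .
\end{equation}
Let $\Pi\phi=(p_0\star\phi,\ p_1\star\phi)$, and let $P_G$ be the law of $G$.

\begin{lemma}\label{dense}
If $E\exp(G^2/v_0)<\infty$ for some $v_0\in(0,\sigma^2)$, then $\Pi$ maps $C_c^\infty(\mathbb{R})$ onto a dense subspace of $L^2(P_G)\times L^2(P_G)$.
\end{lemma}

\noindent{\it Proof.}
Suppose that $(q_0,q_1)$ is orthogonal to the range, and let $\mathsf{q}_i$ be the finite signed measure $q_i\,dP_G$. Then $\mathsf{q}_0*p_0+\mathsf{q}_1*p_1=0$. With $\mathsf{q}=\mathsf{q}_0-\mathsf{q}_1$ this reads $\mathsf{q}*p_1=\mathsf{q}_0*p_V$. Hence
\[
|\mathcal{F}\mathsf{q}(\xi)|\,|\mathcal{F}p_1(\xi)|\le Ce^{-\sigma^2\xi^2/2}.
\]
The function $p_1(v)=p_V(v)/(1+e^{-\ell_0-\ell_1v})$ is meromorphic. In the integral defining $\mathcal{F}p_1(\xi)$, move the line of integration a distance $2\pi/|\ell_1|$ into the half-plane where $e^{-i\xi v}$ decays. Exactly one simple pole is crossed, at distance $\pi/|\ell_1|$ from the real axis. Thus $|\mathcal{F}p_1(\xi)|e^{\pi|\xi|/|\ell_1|}$ has a positive limit as $|\xi|\to\infty$. Since $\mathcal{F}\mathsf{q}$ is bounded, we get $|\mathcal{F}\mathsf{q}(\xi)|\le C\exp(-\sigma^2\xi^2/2+C|\xi|)$ for all $\xi$.

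Let $y$ be the convolution of $\mathsf{q}$ with the standard normal density, and fix $v_1\in(v_0,\sigma^2)$. Then $|\mathcal{F}y(\xi)|\le Ce^{-(1+v_1)\xi^2/2}$. By the Cauchy--Schwarz inequality,
\[
y(z)^2\le C\,Ee^{-(z-G)^2}\le C\sup_ge^{-g^2/v_0-(z-g)^2}=Ce^{-z^2/(1+v_0)} .
\]
Hardy's theorem (Hardy, 1933) states that a function with $|y(z)|\le Ce^{-z^2/(2c)}$ and $|\mathcal{F}y(\xi)|\le Ce^{-c'\xi^2/2}$ is zero if $c'>c>0$. It applies with $c=1+v_0$ and $c'=1+v_1$. Hence $\mathsf{q}=0$, so $\mathsf{q}_0*p_V=0$, and so $q_0=q_1=0$. $\Box$
\bigskip

For a bounded function $y$ put
\[
\mathcal{A}_ty=\frac{1}{\psi_1(1)-\psi_1(0)}\Big(-\frac{s_t\star y}{S_0(t)},\ \frac{s_t\star y}{S_1(t)}\Big).
\]
Write the pair $\Pi\phi_t-b(t)\mathcal{A}_t\{\mu(1+\phi_t)\}$ as $(e_0,e_1)$. By \eqref{mixture}, the functions in Lemma \ref{perturb} are
\begin{equation}\label{resid}
r_0=S_0e_0+S_1e_1,\qquad r_1=\psi_1(0)S_0e_0+\psi_1(1)S_1e_1 .
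\end{equation}
In both parts of the proof we take $b(t)=b_0t$.

(a) By \eqref{mixture}, $\mathcal{A}_t\mu=\sum_{l=1}^4c_l(t)z_l$. Here the $c_l$ are smooth, and the $z_l$ are the four fixed pairs $(p_i\star\mu,0)$ and $(0,p_i\star\mu)$, $i=0,1$. Given $\epsilon>0$, use Lemma \ref{dense} to choose $\phi^{(l)}\in C_c^\infty$ with $\Pi\phi^{(l)}$ within $\epsilon$ of $z_l$. Set
\[
\phi_t=b(t)\sum_{l=1}^4c_l(t)\phi^{(l)},\qquad b_0=2M\tau^{-2}n^{-1/2}.
\]
Lemma \ref{perturb} applies for large $n$, and $\int_0^\tau b=Mn^{-1/2}$. The $L^2(P_G)$ norms of $e_0$, $e_1$ and their time derivatives are at most $C\epsilon b_0+C_\epsilon b_0^2$, where $C$ does not depend on $\epsilon$. By \eqref{resid}, $\limsup_nn\,\mathrm{KL}\le CM^2\epsilon^2$. Apply \eqref{twopoint} and let $\epsilon\to0$.

(b) The space $L^2(P_G)\times L^2(P_G)$ is now finite-dimensional. By Lemma \ref{dense}, $\Pi$ has a linear right inverse $\Pi^-$ with values in a finite-dimensional subspace of $C_c^\infty$. For all sufficiently small $|b_0|$, the linear equation
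\[
\phi_t=b(t)\,\Pi^-\mathcal{A}_t\{\mu(1+\phi_t)\}
\]
has a unique solution in that subspace. The solution is smooth in $t$, with $\phi_0=0$ and $\|\dot\phi_t\|_{(1)}\le C|b_0|$. It makes $e_0=e_1=0$, and hence $r_0=r_1=0$ on the support of $G$. Lemma \ref{perturb} gives a structure in $\cM$ with the same observed data law and with $\tilde B(\tau)=B(\tau)+b_0\tau^2/2$. $\Box$

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \textit{Annals of Mathematical Statistics} {\bf 23}, 193--212.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \textit{Annals of Mathematical Statistics} {\bf 20}, 46--63.

Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2023). A nonparametric instrumental approach to confounding in competing risks models. \textit{Lifetime Data Analysis} {\bf 29}, 709--734.

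Breunig, C., Mammen, E. and Simoni, A. (2018). Nonparametric estimation in case of endogenous selection. \textit{Journal of Econometrics} {\bf 202}, 268--285.

D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \textit{Journal of Econometrics} {\bf 154}, 1--15.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. \textit{Journal of the London Mathematical Society} {\bf 8}, 227--231.

Hern\'an, M. A. and Robins, J. M. (2006). Instruments for causal inference: an epidemiologist's dream? \textit{Epidemiology} {\bf 17}, 360--372.

Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. \textit{Econometrica} {\bf 77}, 1481--1512.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \textit{Econometrica} {\bf 78}, 2021--2042.

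Li, J., Fine, J. and Brookhart, A. (2015). Instrumental variable additive hazards models. \textit{Biometrics} {\bf 71}, 122--130.

Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.

Low, M. G. (1997). On nonparametric confidence intervals. \textit{Annals of Statistics} {\bf 25}, 2547--2554.

Martinussen, T. and Vansteelandt, S. (2020). Instrumental variables estimation with competing risk data. \textit{Biostatistics} {\bf 21}, 158--171. arXiv:1801.01013.

Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E. J. and Zucker, D. M. (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. \textit{Biometrics} {\bf 73}, 1140--1149.

Meza, I. and Singh, R. (2021). Nested nonparametric instrumental variable regression. arXiv:2112.14249, revised 2025.

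Prentice, R. L., Kalbfleisch, J. D., Peterson, A. V., Flournoy, N., Farewell, V. T. and Breslow, N. E. (1978). The analysis of failure times in the presence of competing risks. \textit{Biometrics} {\bf 34}, 541--554.

Richardson, A., Hudgens, M. G., Fine, J. and Brookhart, A. (2017). Nonparametric binary instrumental variable analysis of competing risks data. \textit{Biostatistics} {\bf 18}, 48--61.

Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. \textit{Journal of Econometrics} {\bf 161}, 129--146.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \textit{Journal of Econometrics} {\bf 170}, 491--498.

Tchetgen Tchetgen, E. J., Walter, S., Vansteelandt, S., Martinussen, T. and Glymour, M. (2015). Instrumental variable estimation in a survival context. \textit{Epidemiology} {\bf 26}, 402--410.

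Wiener, N. (1932). Tauberian theorems. \textit{Annals of Mathematics} {\bf 33}, 1--100.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \textit{IEEE Transactions on Signal Processing} {\bf 43}, 2982--2993.

Ying, A., Xu, R. and Murphy, J. (2019). Two-stage residual inclusion for survival data and competing risks: an instrumental variable approach with application to SEER-Medicare linked data. \textit{Statistics in Medicine} {\bf 38}, 1775--1801.

Zheng, C., Dai, R., Hari, P. N. and Zhang, M.-J. (2017). Instrumental variable with competing risk model. \textit{Statistics in Medicine} {\bf 36}, 1240--1255.

\endgroup
\end{document}
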